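# Regular and Efficient Estimation of Infinite-Horizon Dynamic Treatment Regimes with Tied Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Large sample results for the temporal difference estimator of a linear optimal action-value function require a rank condition, together with a small discount factor or a unique optimal treatment. We construct estimators that are root-$n$ consistent for every discount factor without these conditions, and we determine exactly when ties between treatments prevent regular estimation. A linear contrast of the coefficients has a regular estimator if and only if it lies in the range of an explicit information matrix. The generalized inverse of that matrix gives the variance bound, which is attained by a linear program followed by a closed-form update. The resulting Wald intervals have locally uniform asymptotic coverage for every contrast, with no margin condition. In finite models with one spare moment per tied state, the whole coefficient vector is regularly estimable for almost every transition matrix.

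## 1. Introduction

A dynamic treatment regime recommends a treatment at each visit from the patient's current condition. The methods of Murphy (2003) and Robins (2004) work backwards from a final visit, and the care of a chronic disease has no such visit.

Ertefaie (2014) addressed this setting by modelling the optimal action-value function as $\theta_0^\top\varphi(s,a)$ and estimating $\theta_0$ by a version of greedy gradient Q-learning, or GGQ (Maei et al., 2010). The journal version is Ertefaie & Strawderman (2018). Under a rank condition, Theorem 1 of the 2014 paper asserts a root-$n$ rate for small discount factors, and asymptotic normality when the optimal treatment is unique. Inference under ties was left open.

Much subsequent work concerns the value of a regime. Luckett et al. (2020) optimize over a class of regimes, and Shi et al. (2022) allow ties by sequential sample splitting. Whitehouse et al. (2025) and, for finite-state average reward problems, Lu et al. (2026) obtain normal limits under ties by smoothing. Chen et al. (2026) derive non-Gaussian limits for empirical dynamic programming.

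The closest results on regularity are those of Luedtke & van der Laan (2016) and Wei (2025). For an unrestricted finite Markov model, Wei shows that the optimal value has no regular estimator unless all optimal regimes share a gradient. He gives uniform coverage for a lower confidence bound, and pointwise coverage for a two-sided interval. More generally, ties are a familiar source of nonregularity (Robins, 2004; Hirano & Porter, 2012; Laber et al., 2014). Ertefaie et al. (2021, Corollary 1) note a two-stage exception based on conditional independence.

Our starting point is that the linear model is overidentified: every function of the current state and treatment is a valid instrument. The spare instruments can be used to cancel the nondifferentiable part of the Bellman equation. We prove that regular estimation is possible exactly when this cancellation is possible, find the smallest attainable variance, and attain it. To our knowledge these results are new. They hold on general state spaces and for every discount factor.

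Several ingredients are borrowed. Our preliminary estimator uses the linear programming approach of Manne (1960) and de Farias & Van Roy (2003), in the sampled form of Lu & Meyn (2023). The latter prove a central limit theorem about the solution of a fixed relaxed program, assumed unique, whereas we need convergence to $\theta_0$ itself. Without ties, our efficient instrument is that of Chamberlain (1987); see Ueno et al. (2011) for the evaluation of a fixed regime. Our weight matrix trades variance against bias in the manner of Armstrong & Kolesár (2021).

Section 2 sets out the model and the estimating equation. Section 3 gives the estimators and the main theorem, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the supplementary material, which follows the appendices.

## 2. Constructing the optimal regime

### 2.1. Data structure

We observe $n$ independent copies of $(S_0,A_0,\ldots,A_{T-1},S_T)$, with $T$ fixed. States lie in a standard Borel space $\mathcal S$, which may contain an absorbing state $\emptyset$ for death. The feasible treatments $\mathcal A_s$ form a nonempty subset of a fixed finite set, with a single dummy treatment at $\emptyset$. Write $X_t=(S_t,A_t)$, and let $\mathcal X$ be the set of feasible pairs $x=(s,a)$ with $s\ne\emptyset$.

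### 2.2. Potential outcomes

Consistency and sequential randomization give the quantities below their causal meaning. Our results concern the observed law, for which we keep the assumption labels of Ertefaie (2014).

* **A.1** Given the past, $A_t$ depends only on $S_t$, and $S_{t+1}$ only on $X_t$.
* **A.2** The transition kernel $q(ds'\mid x)$ does not depend on $t$.
* **A.3** Every feasible treatment has probability $p(a\mid s)>0$.

That paper also takes the support of $S_t$ to be the same at all times. We read this as follows.

* **B.1** On $\mathcal S\setminus\{\emptyset\}$, the laws of $S_0,\ldots,S_T$ have the same null sets.

### 2.3. The likelihood

The law of a trajectory is
$$P=f_0(ds_0)\prod_{t=0}^{T-1}p(a_t\mid s_t)\,q(ds_{t+1}\mid x_t).$$
For a function $g(x,s')$ of one transition, put
$$Eg=\mathbb E\sum_{t=0}^{T-1}1(S_t\neq\emptyset)\,g(X_t,S_{t+1}),$$
and let $\hat Eg$ be the corresponding average over the $n$ trajectories. Define the finite measure $\mu(G)=E1_G$ on $\mathcal X$.

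### 2.4. Preliminaries

Fix a reward function $r(x,s')$, a discount factor $\gamma\in(0,1)$ and features $\varphi(s,a)\in\mathbb R^p$ that vanish at $\emptyset$. Let $\mathcal P$ be the set of laws satisfying A.1–A.4, A.6, B.1 and B.2; see Appendix 3. Under $P\in\mathcal P$, the optimal action-value function is $\theta_0^\top\varphi$, where $\theta_0=\theta(P)$.

Let $\pi_\theta(s)$ be the maximizer of $\theta^\top\varphi(s,\cdot)$ with the smallest index. Define
$$J_\theta=\varphi(x)-\gamma\varphi\{s',\pi_\theta(s')\},\qquad \delta(\theta)=r-J_\theta^\top\theta,\qquad \sigma^2(x)=\int\delta(\theta_0)^2q(ds'\mid x).$$
The Bellman equation states that $\int\delta(\theta_0)q(ds'\mid x)=0$. For $h\in L^2(\mu)$, the successive terms $h\delta(\theta_0)$ of a trajectory are therefore martingale differences, and their sum has variance $E(h^2\sigma^2)$. The GGQ estimator minimizes a weighted norm of $\hat E\{\varphi\delta(\theta)\}$.

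We next describe the model near $\theta_0$. Let $\mathcal A_s^*$ be the set of optimal treatments. For $b\in\mathbb R^p$, let $\pi^b(s)$ be the maximizer of $b^\top\varphi(s,\cdot)$ over $\mathcal A_s^*$ with the smallest index. Let $Z$ have density $2^{-p}\exp(-\|z\|_1)$, and write $\mathsf E_Z$ for integration over $Z$ alone. Put
$$J^b=\varphi(x)-\gamma\varphi\{s',\pi^b(s')\},\qquad L_b(x)=\int b^\top J^b\,q(ds'\mid x),\qquad d(x)=\mathsf E_Z\int J^Zq(ds'\mid x).$$
The directional derivative of the conditional mean of $\delta(\theta)$ at $\theta_0$ is $-L_b$. Ties can make it nonlinear in $b$.

Suppose that $\sigma$ is bounded away from zero, which is assumption B.3. The nonlinear part generates the space
$$\mathcal K=\overline{\operatorname{span}}\{(L_b-d^\top b)/\sigma:b\in\mathbb R^p\}\subset L^2(\mu).$$
Let $d_\perp$ be $d/\sigma$ minus its componentwise projection on $\mathcal K$. We define the *effective information* by
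$$\mathcal I_*=E(d_\perp d_\perp^\top), \tag{1}$$
and denote its Moore–Penrose inverse by $\mathcal I_*^+$. Without ties, $\mathcal K=\{0\}$.

Call a sequence $P_n\in\mathcal P$ *local* at $P$ if $\|P_n-P\|_{\rm TV}=O(n^{-1/2})$ and B.3 holds with a common constant. An estimator $\hat\psi$ of $c^\top\theta$ is *regular* at $P$ if $\sqrt n\{\hat\psi-c^\top\theta(P_n)\}$ has the same limit law under every local sequence. Our impossibility result uses only one-sided differentiable paths, so it also holds under the usual definition (van der Vaart, 1998, §25.3).

### 2.5. The proposed estimating equation

Fix nested measurable partitions $\mathcal G_1,\mathcal G_2,\ldots$ of $\mathcal X$ that generate its $\sigma$-field, where $\mathcal G_k$ has at most $k$ cells. Let $G_1,G_2,\ldots$ list the cells of $\mathcal G_1$, then those of $\mathcal G_2$, and so on. Let $\xi(x)$ be the vector of cell indicators of $\mathcal G_{k_n}$, where $k_n=\lceil n^{1/5}\rceil$.

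Given a preliminary estimator $\tilde\theta$, perturb it to $\vartheta=\tilde\theta+\nu_nZ/\sqrt n$, and set
$$\hat D_\theta=\hat E(\xi J_\theta^\top),\qquad \hat D=\mathsf E_Z\hat D_\vartheta,\qquad \hat K=\mathsf E_Z\{(\hat D_\vartheta-\hat D)(\hat D_\vartheta-\hat D)^\top\}.$$
Our estimating function is $\hat E(\xi r)-\hat D\theta$. This is the linear temporal difference equation (Bradtke & Barto, 1996) for the randomized regime $\pi_\vartheta$. We weight it by the inverse of
$$\hat\Omega=\hat E[\xi\xi^\top\{\delta(\tilde\theta)^2+\tau\}]+\lambda_n\hat K+n^{-1/4}\mathrm{Id}. \tag{2}$$
The middle term penalizes instruments whose Jacobian depends on how near ties are broken. We take $\tau=0$ when B.3 is assumed, and any fixed $\tau>0$ otherwise. Conditions P.1–P.3 on $\nu_n$ and $\lambda_n$ are in Appendix 1.

## 3. Calculation

To obtain the preliminary estimator, solve
$$\text{minimize }\ \hat E(\theta^\top\varphi)\quad\text{subject to}\quad \hat E\{1_{G_j}\delta(\theta)\}\le j/\sqrt n\quad(j=1,\ldots,n). \tag{3}$$
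This is a linear program; see Section S1. Let $\tilde\theta$ be any solution, rounded to the grid $n^{-1/2}\mathbb Z^p$, or zero if there is no solution. The final estimator is
$$\hat\theta=\hat I^{-1}\hat D^\top\hat\Omega^{-1}\hat E(\xi r),\qquad \hat I=\hat D^\top\hat\Omega^{-1}\hat D. \tag{4}$$
The matrix $\hat I$ is invertible with probability tending to one. For a fixed contrast $c\neq0$, write $\hat v=c^\top\hat I^{-1}c$. The choice $c=\varphi(s,a)-\varphi(s,a')$ compares two treatments.

**Theorem 1 (Consistency, asymptotic normality and regularity).** *Let $\gamma\in(0,1)$ be arbitrary, let $P\in\mathcal P$, and assume P.1. There is a total variation neighbourhood $U$ of $P$ in $\mathcal P$, not depending on $n$, for which the following statements hold.*

**I.** *Uniformly over $P'\in U$, $\sqrt n\{\tilde\theta-\theta(P')\}=O_p(1)$.*

**II.** *Let $\lambda_n=0$. Suppose either that A.8 holds and $\nu_n=1$, or that $\nu_n\to\infty$ and $\nu_n^2\omega_n\to0$, with $\omega_n$ as in Appendix 1. Then $\mathcal I=E\{dd^\top/(\sigma^2+\tau)\}$ is nonsingular and*
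$$\sqrt n(\hat\theta-\theta_0)\to_d N\Big[0,\ \mathcal I^{-1}E\Big\{\frac{\sigma^2dd^\top}{(\sigma^2+\tau)^2}\Big\}\mathcal I^{-1}\Big].$$

*In the remaining parts, assume B.3 and take $\tau=0$.*

**III.** *Under P.2, for every $c\ne0$ and $\alpha\in(0,1)$,*
$$\liminf_{n\to\infty}\ \inf_{P'}\ \mathrm{pr}_{P'}\big\{|c^\top\hat\theta-c^\top\theta(P')|\le z_{1-\alpha/2}(\hat v/n)^{1/2}\big\}\ge1-\alpha .$$
*The infimum is over the laws in $U$ satisfying B.3 with a given constant, and $\hat v=O_p(\lambda_n)$ uniformly over these laws.*

**IV.** *Under P.2 and P.3, if $c\in\operatorname{range}(\mathcal I_*)$, then along every local sequence*
$$\sqrt n\,c^\top\{\hat\theta-\theta(P_n)\}\to_dN(0,c^\top\mathcal I_*^+c),\qquad \hat v\to_p c^\top\mathcal I_*^+c.$$
*If $c\notin\operatorname{range}(\mathcal I_*)$, then $\hat v\to_p\infty$.*

**V.** *A regular estimator of $c^\top\theta$ exists at $P$ if and only if $c\in\operatorname{range}(\mathcal I_*)$. The limit law of every regular estimator has variance at least $c^\top\mathcal I_*^+c$.*

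The proof is given in Section S3.

Parts I and II are the counterparts of the two parts of Ertefaie's theorem. They use neither the rank condition A.7 nor a restriction on $\gamma$, and they allow ties. Parts III–V address the open problem of inference under ties.

There is also a gain without ties. Under A.7 and A.8, the sandwich variance of a consistent GGQ root is $E(h^2\sigma^2)$, with $h=c^\top\{E(\varphi J_{\theta_0}^\top)\}^{-1}\varphi$. Under B.3, Lemma 2 shows that this is at least the variance $c^\top\mathcal I^{-1}c$ in Part II. The inequality is strict unless $d^\top\mathcal I^{-1}c/\sigma^2$ lies in the span of the features.

## 4. Examples

### 4.1. A two-state model

Let $T=1$ and $\mathcal S=\{0,1\}$, with $S_0$ uniform. Treatment $a=0$ is always available. Treatment $a=1$ is available only in state 1, where it is given with probability $1/15$. Put $f=s+3a$ and $\varphi=(1,f)^\top$. The next state is 1 with probability $q_1=0.1+0.8s$. For a chosen $\theta_0$, define
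$$r=\theta_0^\top\varphi(x)-\gamma\max_a\theta_0^\top\varphi(s',a)+(s'-q_1)/0.3. \tag{5}$$
This law belongs to $\mathcal P$ and has $\sigma=1$, $\operatorname{var}(f)=0.64$ and $\operatorname{cov}(f,q_1)=0.24$.

Write $m(y)=\max(y,4y)$. After the intercept is eliminated, the GGQ equation is
$$\theta_2-\theta_{02}-\gamma\hat\beta\{m(\theta_2)-m(\theta_{02})\}=N_n/\sqrt n. \tag{6}$$
Here $\hat\beta$ and $N_n/\sqrt n$ are the sample regression slopes of $S_1$ and $\delta(\theta_0)$ on $f$. Thus $\hat\beta\to_p3/8$ and $N_n\to_dN\sim N(0,1/0.64)$.

First take $\theta_0=(0,-1)^\top$ and $\gamma>2/3$. Both A.7 and A.8 hold. Nevertheless, with probability tending to one, (6) has a second root, which converges to $(8-3\gamma)/(12\gamma-8)>0$. An exact minimizer of the GGQ objective can therefore be inconsistent and recommend the wrong treatment, so Part I requires a change of estimator. Multiple roots of such equations are known in other settings; see, for example, Mehta & Meyn (2026).

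Next take $\theta_0=0$, so that the treatments are tied in state 1. For $\gamma<2/3$, the GGQ estimator of $\theta_2$, multiplied by $\sqrt n$, has the non-normal limit
$$\frac{\max(N,0)}{1-3\gamma/2}+\frac{\min(N,0)}{1-3\gamma/8}.$$
However, $\mathcal K=\operatorname{span}(q_1)$, and $1,f,q_1$ are linearly independent. Hence $\mathcal I_*$ is nonsingular and (4) is regular for every $\gamma$. Its asymptotic variance for $\theta_2$ is $1/E\{\operatorname{var}(f\mid S_0)\}=25/7$.

### 4.2. Finite state spaces

Regular estimability in this example is typical. Let $\mathcal S$ be finite, and fix $\theta_0$ and linearly independent features satisfying B.2. Let $\mathcal T$ be the set of states with more than one optimal treatment.

**Proposition 1.** *Suppose that $\mathcal T\ne\mathcal S$ and $|\mathcal X|\ge p+|\mathcal T|$. For Lebesgue almost every transition matrix, $\mathcal I_*$ is nonsingular at every law in $\mathcal P$ that has this transition matrix, has coefficient $\theta_0$ and satisfies B.3. The exceptional set does not depend on the reward function.*

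*In contrast, if $p=|\mathcal X|$ and a tied state is entered with positive probability, then $\mathcal I_*$ is singular.*

The proof is in Section S4. The second case is the saturated model, in which there are no spare instruments.

## 5. Discussion

Ties remove from the information matrix the part of $d/\sigma$ that lies in $\mathcal K$. Regular estimation fails only for contrasts outside the range of what remains.

The results have limitations. The gain comes from overidentification, so it depends on correct specification of the linear model. Both $T$ and $p$ are fixed, and we have not studied finite-sample performance. For contrasts with no regular estimator, the intervals in Part III may be conservative, and their length is only guaranteed to be $O_p\{(\lambda_n/n)^{1/2}\}$. Part V bounds the variance and does not assert a convolution theorem.

On infinite state spaces, condition P.3 links the tuning sequence to the law. It is needed for efficiency but not for coverage. Section S5 proves that some such condition is unavoidable, because no single estimator attains the bound at every law.

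## Appendix 1: Tuning parameters

Let $\Delta(s)$ be the smallest positive value of $\max_{a'}\theta_0^\top\varphi(s,a')-\theta_0^\top\varphi(s,a)$ over $a\in\mathcal A_s$, or infinity if there is none. Put
$$\omega_n=E\,1\{\Delta(s')\le n^{-1/3}\}.$$
Exact ties do not contribute to $\omega_n$. Under B.3, let $e_n$ be the $L^2(\mu)$ distance from $d_\perp/\sigma$ to the functions that are constant on the cells of $\mathcal G_{k_n}$ and bounded in norm by $\log n$.

The sequences $\nu_n$ and $\lambda_n$ are deterministic, and the conditions on them are as follows.

* **P.1** For large $n$, $1\le\nu_n\le\log n$ and $0\le\lambda_n\le\log n$.
* **P.2** $\nu_n\to\infty$ and $\lambda_n/\nu_n^{2p+2}\to\infty$.
* **P.3** $\lambda_n(\omega_n+e_n^2)\to0$.

At every law, $\omega_n\to0$ by dominated convergence, and $e_n\to0$ by martingale convergence and truncation. Hence P.1–P.3 hold whenever $\lambda_n$ diverges slowly enough and $\nu_n=\lambda_n^{1/(2p+3)}$.

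The fixed choice $\lambda_n=\log\log n$ works whenever $\omega_n+e_n^2=o(1/\log\log n)$. This includes every finite model, since there $\omega_n=e_n=0$ for large $n$.

## Appendix 2: Feature functions

Once rewards are bounded, requiring bounded features costs nothing. The optimal action-value function is then bounded, so $\theta_0$ lies in the known subspace of vectors $b$ for which $b^\top\varphi$ is bounded. We may work in that subspace.

In Theorem 1 the intercept is used only for the preliminary estimator. If the constant function is not in the span of the features, it can be appended in (3) and its coefficient then discarded.

## Appendix 3: Assumptions

Besides A.1–A.3 and B.1, laws in $\mathcal P$ satisfy the following.

* **A.4** The optimal action-value function equals $\theta_0^\top\varphi$ on $\mathcal X$.
* **A.6** $E(\varphi\varphi^\top)$ is nonsingular.
* **B.2** $|r|\le B$, $\|\varphi\|\le B$, and the first feature equals one on $\mathcal X$.

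Condition B.2 takes the place of the moment condition A.5 of Ertefaie (2014). Parts III–V also use:

* **B.3** $\inf_{x\in\mathcal X}\sigma^2(x)\ge\sigma_0^2>0$.

The two remaining conditions of that paper are imposed only where named.

* **A.7** $E([\gamma1(|\mathcal A_{s'}^*|=1)\varphi\{s',\pi_{\theta_0}(s')\}-\varphi(x)]\varphi(x)^\top)$ is nonsingular.
* **A.8** The optimal treatment is almost surely unique at every time.

---

# Supplementary material

## S1. The algorithm

1. Introduce variables $y_{it}$ subject to $y_{it}\ge\theta^\top\varphi(S_{i,t+1},a)$ for every feasible $a$. Substitute them for the maxima in (3). Since the instruments are nonnegative, the feasible set for $\theta$ is unchanged.
2. Solve this linear program and round the solution to obtain $\tilde\theta$.
3. Compute $\hat D$ and $\hat K$. The integrals over $Z$ involve no unknown quantities and can be evaluated to any accuracy by simulation.
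4. Compute (2) and (4).

## S2. Lemmas

Throughout, $C$ denotes a constant that does not depend on $n$. We identify a vector $g$ with the step function $g^\top\xi$, and write $\|g\|_\Omega^2=g^\top\Omega g$. Under laws $P'$ and $P_n$, the operator $E$ is written $E'$ and $E_n$.

Optimal action-value functions are bounded by $B/(1-\gamma)$, so $\delta\{\theta(P')\}$ is bounded uniformly over $\mathcal P$. Also, $\delta(\theta)$ is uniformly Lipschitz in $\theta$. Define
$$m_b(x,s')=\gamma\min_ab^\top\varphi(s',a)-b^\top\varphi(x),$$
so that $\delta(\theta+b)\ge\delta(\theta)+m_b$ for all $\theta$ and $b$.

**Lemma 1.** *For $P\in\mathcal P$ there are an integer $\ell$, a constant $\kappa>0$ and a total variation neighbourhood $U$ such that the following hold for all $P'\in U$ and $b\in\mathbb R^p$.*

I. *We have*
$$\max\Big\{E'(b^\top\varphi),\ \max_{j\le\ell}E'(1_{G_j}m_b)\Big\}\ge\kappa\|b\|.$$
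*Along any sequence in $U$, with probability tending to one, the same holds for all $b$ with $\hat E$ and $\kappa/2$.*

II. *If $J=\varphi(x)-\gamma\varphi^\dagger(s')$, where $\varphi^\dagger(s')$ lies in the convex hull of the vectors $\varphi(s',a)$, then $\max_{j\le\ell}|E'(1_{G_j}J^\top b)|\ge\kappa\|b\|$.*

III. *$\|\theta(P')-\theta_0\|\le C\|P'-P\|_{\rm TV}$.*

*Proof.* Part I. Suppose that $b\ne0$ and $E(1_{G_j}m_b)\le0$ for every $j$. Martingale convergence gives $\int m_b\,q(ds'\mid x)\le0$ for $\mu$-almost every $x$.

Let $u$ be the $\mu$-essential infimum of $b^\top\varphi$, which is finite. By A.3, $\min_ab^\top\varphi(S_t,a)\ge u$ almost surely on $\{S_t\ne\emptyset\}$ for $t<T$. By B.1, this also holds for $t=T$. Consequently $u\ge\gamma\min(u,0)$, so $u\ge0$. Assumption A.6 then gives $E(b^\top\varphi)>0$.

Thus at each point of the unit sphere, one of the continuous functions $E(b^\top\varphi)$ and $E(1_{G_j}m_b)$, $j\ge1$, is positive. Compactness and positive homogeneity give the inequality at $P$, with some $\ell$ and a constant $2\kappa$.

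On the sphere the integrands are uniformly bounded, so the inequality with $\kappa$ holds in a neighbourhood of $P$. They are also uniformly Lipschitz in $b$, so Chebyshev's inequality on a finite net gives the empirical statement.

Part II. Choose the sign of $b$ so that $E'(b^\top\varphi)\le0$, and use $-J^\top b\ge m_b$ in Part I.

Part III. Put $b=\theta(P')-\theta_0$ and $J=\int_0^1J_{\theta_0+ub}\,du$. Then $\delta(\theta_0+b)-\delta(\theta_0)=-J^\top b$. The Bellman equations under $P$ and $P'$ give
$$E(1_{G_j}J^\top b)=(E'-E)\{1_{G_j}\delta(\theta_0+b)\}.$$
Now apply Part II at $P$. ∎

**Lemma 2.** *Assume B.3. For $h\in L^2(\mu)$ the following are equivalent:*

(a) *$E(hL_b)=c^\top b$ for every $b$;*

(b) *$E(hJ^b)=c$ for Lebesgue almost every $b$;*

(c) *$E(hd)=c$ and $\sigma h\perp\mathcal K$.*

*The set $\mathcal H(c)$ of such functions is nonempty if and only if $c\in\operatorname{range}(\mathcal I_*)$. In that case $h_*=d_\perp^\top\mathcal I_*^+c/\sigma$ is the unique minimizer of $E(h^2\sigma^2)$ over $\mathcal H(c)$, and the minimum is $c^\top\mathcal I_*^+c$.*

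*Proof.* Fix $s'$. For $b$ outside finitely many hyperplanes, exactly one feature vector maximizes $b^\top\varphi(s',\cdot)$ over $\mathcal A^*_{s'}$. At such $b$, the Lipschitz function $b\mapsto b^\top J^b$ has gradient $J^b$. By Fubini's theorem and dominated convergence, $E(hL_b)$ has gradient $E(hJ^b)$ at almost every $b$. Hence (a) implies (b). Multiplying (b) by $b^\top$ and using continuity gives (a).

Averaging (b) over $b=Z$ gives $E(hd)=c$. Given this identity, (a) says precisely that $\sigma h\perp\mathcal K$. This proves the equivalence.

For $y=\sigma h\perp\mathcal K$, the constraint $E(hd)=c$ reads $E(yd_\perp)=c$. It is solvable exactly when $c\in\operatorname{range}(\mathcal I_*)$, and its solution of least norm is $d_\perp^\top\mathcal I_*^+c$. ∎

For a positive definite $\Omega$ and a matrix $D$ of full column rank, write
$$I=D^\top\Omega^{-1}D,\qquad h=\Omega^{-1}DI^{-1}c,\qquad v=c^\top I^{-1}c. \tag{7}$$
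Then $h$ minimizes $\|h\|^2_\Omega$ subject to $D^\top h=c$, and the minimum is $v$.

**Lemma 3.** *Let $\Omega'$ be symmetric, and suppose that for every $g$,*
$$|g^\top(\Omega'-\Omega)g|\le\epsilon\|g\|_\Omega^2,\qquad \|I^{-1/2}(D'-D)^\top g\|\le\epsilon\|g\|_\Omega.$$
*If $\epsilon$ is below an absolute constant, then (7) is well defined for $(\Omega',D')$, and*
$$\|h'-h\|_\Omega\le C\epsilon v^{1/2},\qquad |v'/v-1|\le C\epsilon,$$
*where $C$ is absolute.*

*Proof.* Replace $D$ by $\Omega^{-1/2}DI^{-1/2}$, and likewise $D'$. Replace $\Omega'$ by $\Omega^{-1/2}\Omega'\Omega^{-1/2}$ and $c$ by $I^{-1/2}c$. This reduces the claim to the case $\Omega=\mathrm{Id}$, $D^\top D=\mathrm{Id}$ and $\|c\|^2=v$. Each matrix factor in $h'=\Omega'^{-1}D'I'^{-1}c$ is then within $C\epsilon$ of its unperturbed value in operator norm, and those values have norm one. ∎

Now take $P_n\in U$ for which $\sigma^2+\tau$ has a common positive lower bound. Write
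$$\theta_n=\theta(P_n),\qquad \delta_n=\delta(\theta_n),\qquad Y_n=\sqrt n\,\hat E(\xi\delta_n).$$
Define $D_n(\zeta)$ and $K_n(\zeta)$ like $\hat D$ and $\hat K$, with $E_n$ in place of $\hat E$ and $\zeta$ in place of $\tilde\theta$. Put
$$\Omega_n(\zeta)=E_n\{\xi\xi^\top(\delta_n^2+\tau)\}+\lambda_nK_n(\zeta)+n^{-1/4}\mathrm{Id}.$$
Formula (7) defines $I_n(\zeta)$, $h_n(\zeta)$ and $v_n(\zeta)$. We omit the argument when $\zeta=\theta_n$. Applied to $(\hat\Omega,\hat D)$, it also defines $\hat h$.

**Lemma 4.** *Assume P.1. Replace $\tilde\theta$ by a deterministic sequence $\zeta_n=\theta_n+O(n^{-1/2})$, and put $\beta_n=\sqrt n\,\hat h^\top(\hat D_{\theta_n}-\hat D)\theta_n$.*

I. *For large $n$, $\sup_\zeta\|I_n(\zeta)^{-1}\|\le C(1+\lambda_n)$.*

II. *We have $\hat v/v_n(\zeta_n)\to_p1$, $\hat E\hat h^2=O_p\{v_n(\zeta_n)\}$ and*
$$\sqrt n\,c^\top(\hat\theta-\theta_n)=h_n(\zeta_n)^\top Y_n+\beta_n+o_p\{v_n(\zeta_n)^{1/2}\}.$$

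III. *Under P.2,*
$$\hat v/v_n\to_p1,\qquad \sqrt n\,c^\top(\hat\theta-\theta_n)=h_n^\top Y_n+o_p(v_n^{1/2}). \tag{8}$$

*Proof.* Part I. For large $n$, each $g=1_{G_j}$ with $j\le\ell$ is a step function on $\mathcal G_{k_n}$. Since $n^{-1/4}k_n\to0$, it satisfies $\|g\|^2_{\Omega_n(\zeta)}\le C(1+\lambda_n)$. By the Cauchy–Schwarz inequality,
$$b^\top I_n(\zeta)b\ge\{g^\top D_n(\zeta)b\}^2/\|g\|^2_{\Omega_n(\zeta)}.$$
Apply Lemma 1(II) to $J=\mathsf E_ZJ_\vartheta$.

Part II. Since $\|\xi\|=1$, the sampling error of $\hat D_\theta$ has expected squared Frobenius norm at most $C/n$ for each $\theta$. Integrating over $Z$ shows that $\hat D-D_n(\zeta_n)$ and $\hat K-K_n(\zeta_n)$ are $O_p(n^{-1/2})$ in norm. The same holds for the error in the first term of (2), because $\delta(\zeta_n)-\delta_n=O(n^{-1/2})$ uniformly.

Write $\Omega=\Omega_n(\zeta_n)$, so that $\Omega\succeq n^{-1/4}\mathrm{Id}$. By Part I, Lemma 3 applies with
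$$\epsilon_n=O_p\{(1+\lambda_n)n^{-1/4}\}.$$
This proves the claim about $\hat v$, and gives $\|\hat h\|_\Omega^2=O_p\{v_n(\zeta_n)\}$. Uniformly in $g$,
$$\hat Eg^2\le E_ng^2+O_p(n^{-1/2})\|g\|^2\le\{C+O_p(n^{-1/4})\}\|g\|_\Omega^2,$$
which proves the claim about $\hat E\hat h^2$.

The identities $r=\delta_n+J_{\theta_n}^\top\theta_n$ and $\hat D^\top\hat h=c$ give exactly
$$\sqrt n\,c^\top(\hat\theta-\theta_n)=\hat h^\top Y_n+\beta_n.$$
Since $Y_n$ is centred and $\operatorname{var}(Y_n)\preceq\Omega$, we have $\|\Omega^{-1/2}Y_n\|=O_p(k_n^{1/2})$. As $\epsilon_nk_n^{1/2}\to_p0$, we may replace $\hat h$ by $h_n(\zeta_n)$ in the first term.

Part III. We first move the centre from $\zeta_n$ to $\theta_n$. Put $\rho_n=\nu_n/\sqrt n$. The densities of $\zeta_n+\rho_nZ$ and $\theta_n+\rho_nZ$ have ratio $1+O(1/\nu_n)$, uniformly on $\mathbb R^p$. Since
$$g^\top K_n(\zeta)g=\min_{u\in\mathbb R^p}\mathsf E_Z\|E_n(gJ_{\zeta+\rho_nZ})-u\|^2,$$
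it follows that $g^\top K_n(\zeta_n)g=\{1+O(1/\nu_n)\}g^\top K_ng$, uniformly in $g$. Subtracting the mean before changing the density also gives
$$\|\{D_n(\zeta_n)-D_n\}^\top g\|\le C\nu_n^{-1}(g^\top K_ng)^{1/2}.$$
Moreover $g^\top K_ng\le CE_ng^2$, so $(1+\lambda_n)g^\top K_ng\le C\|g\|^2_{\Omega_n}$. By Part I, Lemma 3 applies with $\epsilon=O(1/\nu_n)$. Thus $v_n(\zeta_n)/v_n\to1$, and $\{h_n(\zeta_n)-h_n\}^\top Y_n$ has variance $o(v_n)$.

It remains to bound $\beta_n$. With the data held fixed, let
$$F(\theta)=\hat h^\top(\hat D_\theta-\hat D)\theta=\hat E[\hat h\{r-\delta(\theta)\}]-c^\top\theta.$$
This function is continuous and piecewise linear, with gradient $(\hat D_\theta-\hat D)^\top\hat h$ almost everywhere. Its Lipschitz constant is at most $C\hat E|\hat h|=O_p(v_n^{1/2})$. For $\vartheta=\zeta_n+\rho_nZ$,
$$\mathsf E_Z\nabla F(\vartheta)=0,\qquad \mathsf E_Z\|\nabla F(\vartheta)\|^2=\hat h^\top\hat K\hat h\le\hat v/\lambda_n.$$
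Because $F(\theta)=\nabla F(\theta)^\top\theta$ almost everywhere,
$$|\mathsf E_ZF(\vartheta)|=\rho_n|\mathsf E_Z\{\nabla F(\vartheta)^\top Z\}|\le C\rho_n(\hat v/\lambda_n)^{1/2}.$$

The Poincaré inequality for the product Laplace law states that $\operatorname{var}\{g(Z)\}\le4\mathsf E_Z\|\nabla g(Z)\|^2$ for Lipschitz $g$ (Bobkov & Ledoux, 1997). Hence $\mathsf E_ZF(\vartheta)^2\le C\rho_n^2\hat v/\lambda_n$.

The ball of radius $\rho_n/\nu_n^2$ about $\theta_n$ has $\vartheta$-probability at least $\nu_n^{-2p}/C$. It therefore contains a point at which $|F|\le C\nu_n^p\rho_n(\hat v/\lambda_n)^{1/2}$. By the Lipschitz bound and P.2,
$$|\beta_n|=\sqrt n|F(\theta_n)|\le O_p(v_n^{1/2})\big(\nu_n^{p+1}\lambda_n^{-1/2}+\nu_n^{-1}\big)=o_p(v_n^{1/2}).\qquad∎$$

## S3. Proof of Theorem 1

We first obtain the rate from Lemma 1. Lemma 4 then yields Parts II–IV. Finally, we construct paths within the model to prove Part V.

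**Part I (Consistency).** It suffices to prove tightness along every sequence $P_n\in U$. By a subsequence argument, we may suppose that $E_n1_{G_j}$ converges to some $\mu_j$ for each $j$. The variable $Y_{nj}=\sqrt n\,\hat E(1_{G_j}\delta_n)$ has mean zero and variance at most $CE_n1_{G_j}$.

Let $\iota$ be the first unit vector. For $u\ge0$, B.2 gives
$$\delta(\theta_n+u\iota)\le\delta_n-(1-\gamma)u.$$
Thus $\theta_n+M\iota/\sqrt n$ satisfies constraint $j$ of (3) whenever
$$Y_{nj}\le j+(1-\gamma)M\hat E1_{G_j}.$$

Fix $\epsilon>0$. By Chebyshev's inequality, $\mathrm{pr}(Y_{nj}>j\text{ for some }j>L)\le C/L$, which is below $\epsilon$ for large $L$. For $j\le L$ with $\mu_j=0$, we have $Y_{nj}\to_p0$. For the other $j\le L$, the variables $Y_{nj}$ are tight and $\hat E1_{G_j}\to_p\mu_j>0$. Hence for some $M$, the point $\theta_n+M\iota/\sqrt n$ is feasible with probability at least $1-2\epsilon$ for all large $n$.

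On this event, consider any feasible $\theta_n+b$ whose objective value is no larger. It satisfies
$$\hat E(b^\top\varphi)\le MT/\sqrt n,\qquad \hat E(1_{G_j}m_b)\le(j-Y_{nj})/\sqrt n\quad(j\le\ell).$$
By Lemma 1(I), outside an event of vanishing probability,
$$\sqrt n\|b\|\le(2/\kappa)\max\Big(MT,\ \ell+\max_{j\le\ell}|Y_{nj}|\Big).$$
This sublevel set is therefore nonempty and compact. The program has a solution, and every solution obeys the bound. Rounding adds $O(n^{-1/2})$. ∎

We now use Le Cam's discretization device (van der Vaart, 1998, §5.7). For each $M$, the number of grid points within $M/\sqrt n$ of $\theta_n$ is bounded in $n$. By Part I and a union bound, a remainder that is $o_p(1)$ for every deterministic $\zeta_n=\theta_n+O(n^{-1/2})$ is also $o_p(1)$ at $\tilde\theta$. In particular, (8) holds for the actual estimator.

We also record a consequence of P.1 and the exponential tails of $Z$. If $\vartheta=\zeta_n+\nu_nZ/\sqrt n$ with $\zeta_n=\theta_0+O(n^{-1/2})$, then
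$$\mathrm{pr}_Z(2B\|\vartheta-\theta_0\|>n^{-1/3})=O(n^{-2}). \tag{9}$$

**Part II (Asymptotic normality).** Take $P_n=P$ and fix a deterministic $\zeta_n=\theta_0+O(n^{-1/2})$. By Lemma 4(I), $v_n(\zeta_n)$ is bounded.

The quantity $|(J_{\theta_0}-J_\vartheta)^\top\theta_0|$ is $\gamma$ times the optimality gap of $\pi_\vartheta(s')$. This gap is at most $2B\|\vartheta-\theta_0\|$, and it vanishes unless $\Delta(s')\le2B\|\vartheta-\theta_0\|$. By (9), the Cauchy–Schwarz inequality and Lemma 4(II),
$$|\beta_n|\le C\nu_n\hat E\big(|\hat h|[1\{\Delta(s')\le n^{-1/3}\}+n^{-1}]\big)=O_p(\nu_n\omega_n^{1/2})+o_p(1)=o_p(1).$$

Put $d_n(x)=\mathsf E_Z\int J_\vartheta\,q(ds'\mid x)$. If $\nu_n\to\infty$, then $\vartheta=\theta_0+\rho_n\{Z+o(1)\}$. For each transition and almost every $Z$, it follows that $J_\vartheta=J^Z$ for large $n$. Under A.8, the same holds for almost every transition when $\nu_n=1$. In both cases $d_n\to d$ in $L^2(\mu)$.

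Let $\Pi_n$ denote $\mu$-averaging within the cells of $\mathcal G_{k_n}$. Since $\lambda_n=0$, the matrix $\Omega_n(\zeta_n)$ is diagonal. For a cell $G$ of positive mass, the corresponding row of $\Omega_n(\zeta_n)^{-1}D_n(\zeta_n)$ is
$$\frac{(\Pi_nd_n)^\top}{\Pi_n\sigma^2+\tau+n^{-1/4}/\mu(G)}.$$
As a function of $x$, the last term in the denominator has $\mu$-integral at most $n^{-1/4}k_n\to0$. By martingale convergence, the displayed function converges boundedly in measure to $d^\top/(\sigma^2+\tau)$.

Hence $I_n(\zeta_n)\to\mathcal I$, which is nonsingular by Lemma 4(I). Also $h_n(\zeta_n)\to h_0=d^\top\mathcal I^{-1}c/(\sigma^2+\tau)$ in $L^2(\mu)$. Lemma 4(II) gives
$$\sqrt n\,c^\top(\hat\theta-\theta_0)=\sqrt n\,\hat E\{h_0\delta(\theta_0)\}+o_p(1).$$
The leading term does not involve $\zeta_n$, so the expansion holds at $\tilde\theta$. The central limit theorem and the Cramér–Wold device finish the proof. ∎

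**Part III (Uniform coverage).** Take any sequence $P_n$ in the stated class. The ridge term in $\Omega_n$ gives
$$\sup_xh_n(x)^2\le n^{1/4}v_n. \tag{10}$$
Thus $h_n^\top Y_n/v_n^{1/2}$ is a sum of independent centred terms bounded by $Cn^{-3/8}$. Its variance is $E_n(h_n^2\delta_n^2)/v_n\le1$.

By Lindeberg's theorem, every subsequence has a further subsequence along which this sum converges to $N(0,u^2)$ for some $u\in[0,1]$. Together with (8), this proves the coverage statement. The bound on $\hat v$ follows from (8) and Lemma 4(I). ∎

**Part IV (Regularity and efficiency).** Let $P_n$ be local. It lies in $U$ for large $n$, and $\theta_n-\theta_0=O(n^{-1/2})$ by Lemma 1(III). For bounded $g$,
$$|E_ng-Eg|\le Cn^{-1/2}\sup|g|. \tag{11}$$
In this part, $\vartheta=\theta_n+\rho_nZ$.

*Upper bound.* Suppose that $c\in\operatorname{range}(\mathcal I_*)$, and put $V=c^\top\mathcal I_*^+c$. Choose step functions $g_n$ with $|g_n|\le C\log n$ and $\|g_n-h_*\|_{L^2(\mu)}\le Ce_n$.

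With $b=\vartheta-\theta_0$, we have $J_\vartheta=J^b$ whenever $\Delta(s')>2B\|b\|$. By Lemma 2, $E(h_*J^b)=c$ for almost every $Z$. Therefore
$$E_n(g_nJ_\vartheta)-c=(E_n-E)(g_nJ_\vartheta)+E\{(g_n-h_*)J_\vartheta\}+E\{h_*(J_\vartheta-J^b)\}.$$
By (9), (11) and the Cauchy–Schwarz inequality,
$$\mathsf E_Z\|E_n(g_nJ_\vartheta)-c\|^2\le C\eta_n,\qquad \eta_n=n^{-1}\log^2n+e_n^2+\omega_n.$$
The left side equals $g_n^\top K_ng_n+\|D_n^\top g_n-c\|^2$, and $(1+\lambda_n)\eta_n\to0$ by P.1 and P.3.

In addition, $E_n(g_n^2\delta_n^2)\to V$, and the ridge term is at most $Cn^{-1/4}k_n\log^2n\to0$. Hence $\|g_n\|_{\Omega_n}^2\to V$. The triangle inequality for the norm defined by $I_n^{-1}$, the minimizing property in (7) and Lemma 4(I) give
$$v_n^{1/2}\le\|g_n\|_{\Omega_n}+\|I_n^{-1}\|^{1/2}\|D_n^\top g_n-c\|=V^{1/2}+o(1). \tag{12}$$

*Lower bound.* Now let $c\ne0$ be arbitrary, and consider a subsequence along which $v_n$ is bounded. By (10) and (11),
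$$E_n(h_n^2\delta_n^2)=E(h_n^2\sigma^2)+o(1),\qquad \sup_\theta\|(E_n-E)(h_nJ_\theta)\|\to0.$$
So $h_n$ is bounded in $L^2(\mu)$, and converges weakly to some $h$ along a further subsequence. Since $D_n^\top h_n=c$,
$$\mathsf E_Z\|E_n(h_nJ_\vartheta)-c\|^2=h_n^\top K_nh_n\le v_n/\lambda_n\to0.$$

Because $\theta_n-\theta_0=o(\rho_n)$, for almost every $Z$ we have $J_\vartheta\to J^Z$ boundedly at almost every transition. Hence $E_n(h_nJ_\vartheta)\to E(hJ^Z)$. Fatou's lemma gives $E(hJ^Z)=c$ almost surely, so $h\in\mathcal H(c)$.

By Lemma 2, this forces $c\in\operatorname{range}(\mathcal I_*)$. Thus $v_n\to\infty$ for every other $c$. For $c$ in the range, weak lower semicontinuity gives, along the subsequence,
$$\liminf E_n(h_n^2\delta_n^2)\ge E(h^2\sigma^2)\ge V.$$
Since $E_n(h_n^2\delta_n^2)\le v_n$, this and (12) show that both quantities converge to $V$ along the whole sequence. Equation (8) and the central limit argument of Part III complete the proof. ∎

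**Part V (Existence and the variance bound).** Sufficiency follows from Part IV, since Appendix 1 provides tuning sequences satisfying P.1–P.3 at every law.

For necessity, fix $b$ and write $\delta_\epsilon=\delta(\theta_0+\epsilon b)$. For small $\epsilon\ge0$, define
$$w_\epsilon(x)=-\frac{\int\delta_\epsilon\,q(ds'\mid x)}{\int\delta_\epsilon\delta_0\,q(ds'\mid x)},\qquad q_\epsilon(ds'\mid x)=\{1+w_\epsilon(x)\delta_0(x,s')\}\,q(ds'\mid x). \tag{13}$$
Uniformly in $x$, the numerator is $O(\epsilon)$ and the denominator is $\sigma^2+O(\epsilon)$. Thus $q_\epsilon$ is a probability kernel equivalent to $q$, and $\int\delta_\epsilon\,q_\epsilon(ds'\mid x)=0$ for every $x$.

The Bellman operator is a contraction on bounded functions, so $(\theta_0+\epsilon b)^\top\varphi$ is the optimal action-value function for $q_\epsilon$. Keeping $f_0$ and $p(a\mid s)$ fixed gives a law $P_{\epsilon,b}\in\mathcal P$ with coefficient $\theta_0+\epsilon b$. With $\epsilon=n^{-1/2}$, these laws form a local sequence.

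As $\epsilon\downarrow0$, $w_\epsilon/\epsilon\to L_b/\sigma^2$ boundedly and pointwise. The likelihood ratio of one trajectory is therefore $1+\epsilon u_{\epsilon,b}$, where $u_{\epsilon,b}$ is centred and converges boundedly to
$$u_b=\sum_{t<T}1(S_t\ne\emptyset)\,L_b(X_t)\,\delta_0(X_t,S_{t+1})/\sigma^2(X_t).$$
At $\epsilon=n^{-1/2}$, the sample log likelihood ratio is $N_{n,b}-\operatorname{var}(u_b)/2+o_p(1)$, where $N_{n,b}$ is $n^{-1/2}$ times the sum of $u_b$ over trajectories. The alternatives are thus contiguous. Also $\operatorname{cov}(u_b,u_{b'})=E(L_bL_{b'}/\sigma^2)$.

Van der Vaart (1991) deduced differentiability of a functional from the existence of a regular estimator. Here the scores $u_b$ need not form a convex set, so we argue directly.

Let $\hat\psi$ be regular, and let $\chi$ be the characteristic function of its limit law. Fix $b_1,\ldots,b_m$. Along a subsequence, under $P$,
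$$\{\sqrt n(\hat\psi-c^\top\theta_0),N_{n,b_1},\ldots,N_{n,b_m}\}\to_d(\Psi,N_1,\ldots,N_m).$$
By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit under a contiguous alternative is obtained by weighting this law with the limiting likelihood ratio. Apply the lemma to the direction $yb_j$ with $y>0$, whose score is $yu_{b_j}$. Regularity gives
$$\mathbb E\big[e^{iz\Psi}\exp\{yN_j-y^2\operatorname{var}(N_j)/2\}\big]=e^{izy\,c^\top b_j}\chi(z).$$

Taking the right derivative at $y=0$ yields $\mathbb E(e^{iz\Psi}N_j)=iz\,c^\top b_j\,\chi(z)$. Since the $N_j$ are centred, the Cauchy–Schwarz inequality gives, for all real $\alpha_j$,
$$|z\chi(z)|\,\Big|\sum_j\alpha_jc^\top b_j\Big|\le\{1-|\chi(z)|^2\}^{1/2}\,\Big\|\sum_j\alpha_jL_{b_j}/\sigma\Big\|_{L^2(\mu)}.$$

For small $z\ne0$ we have $\chi(z)\ne0$. The map $L_b/\sigma\mapsto c^\top b$ therefore extends to a well-defined bounded linear functional. By the Riesz representation theorem, there is $h\in\mathcal H(c)$ with
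$$E(h^2\sigma^2)\le\frac{1-|\chi(z)|^2}{z^2|\chi(z)|^2}.$$
Lemma 2 shows that $c\in\operatorname{range}(\mathcal I_*)$, and that the right side is at least $c^\top\mathcal I_*^+c$. If $\Psi$ has a finite second moment, the right side tends to $\operatorname{var}(\Psi)$ as $z\to0$. Otherwise the variance bound holds trivially. ∎

## S4. The effect of overidentification

*Proof of Proposition 1.* Put $\bar\varphi(s)=\mathsf E_Z\varphi\{s,\pi^Z(s)\}$. Then
$$L_b-d^\top b=-\gamma\sum_{s\in\mathcal T}q(s\mid\cdot)\Big\{\max_{a\in\mathcal A_s^*}b^\top\varphi(s,a)-b^\top\bar\varphi(s)\Big\}. \tag{14}$$
Almost every transition matrix has positive entries in all rows indexed by $\mathcal X$. In that case B.1 and A.3 imply that $\mu$ charges every point.

By (14), $\mathcal I_*$ is then nonsingular whenever the $|\mathcal X|\times(p+|\mathcal T|)$ matrix with columns $d$ and $q(s\mid\cdot)$, $s\in\mathcal T$, has full column rank. Its entries are affine in $q$ and do not involve $r$. Since a nonzero polynomial vanishes only on a null set, it suffices to find one $q$ giving full rank.

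Let $\Phi$ have rows $\varphi(x)^\top$. Choose a matrix $R$ whose $|\mathcal T|$ columns are distinct coordinate vectors and for which $(\Phi,R)$ has full column rank. Set $q(s\mid x)=\epsilon R_{xs}$ for $s\in\mathcal T$, and put the remaining mass on a state $s_0\notin\mathcal T$.

After its last columns are divided by $\epsilon$, the matrix converges as $\epsilon\to0$ to
$$\big(\Phi\{\mathrm{Id}-\gamma\iota\bar\varphi(s_0)^\top\},\ R\big).$$
The factor in braces has determinant $1-\gamma$, or $1$ if $s_0=\emptyset$. The rank is therefore full for small $\epsilon>0$.

Finally, suppose that $p=|\mathcal X|$. By Lemma 1(II), the components of $d/\sigma$ form a basis of $L^2(\mu)$. Distinct pairs have distinct features, so if a tied state is entered with positive probability, (14) is nonzero for some $b$. Hence $\mathcal K\ne\{0\}$ and $\mathcal I_*$ is singular. ∎

## S5. The effect of the choice of tuning parameters

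**Proposition 2.** *There is a family of laws $P_\epsilon\in\mathcal P$, $0\le\epsilon\le\epsilon_0$, each satisfying B.3 with $\mathcal I_*(\epsilon)$ nonsingular, for which no single estimator $\check\theta$ satisfies*
$$\sqrt n\{\check\theta-\theta(P_\epsilon)\}\to_dN\{0,\mathcal I_*(\epsilon)^{-1}\}\quad\text{under every }P_\epsilon.$$

*Proof.* Add a component $u$ to the state in Section 4.1. It is drawn independently at each time from a law on $\mathbb Q\cap[-1,1]$ that charges every point. Take $\varphi=(1,s+3a,au)^\top$ and $\theta_0=(0,0,1)^\top$, and define the reward by (5).

Let $P_\epsilon$ be the path (13) in the direction $(0,1,0)^\top$. It is continuous in total variation. The treatments are tied at $(1,u)$ exactly when $u=-3\epsilon$. Thus, for small $\epsilon$, there is one tied state if $\epsilon$ is rational and none otherwise.

Along the path, $\mu$ is constant and, uniformly in $x$,
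$$\sigma=1+O(\epsilon),\qquad d=\varphi-\gamma\iota-q_1y_\epsilon+O(\epsilon),$$
where $y_\epsilon$ is a bounded vector with first coordinate zero. For rational $\epsilon$, (14) shows that $\mathcal K$ is spanned by a function $q_1\{1+O(\epsilon)\}$.

Let $\Gamma$ be the Gram matrix of the residual of $\varphi-\gamma\iota$ after projection on $q_1$. It is nonsingular because $1,s+3a,au,q_1$ are linearly independent. For rational $\epsilon$, $\mathcal I_*(\epsilon)=\Gamma+O(\epsilon)$. For irrational $\epsilon$, $\mathcal I_*(\epsilon)\succeq\Gamma-C\epsilon\,\mathrm{Id}$. So all these matrices are nonsingular when $\epsilon_0$ is small.

Since $Eq_1=0.5$ and $Eq_1^2=0.41$,
$$\{\mathcal I_*(\epsilon)\}_{11}=\begin{cases}(16/41)(1-\gamma)^2+O(\epsilon),&\epsilon\text{ rational},\\ (1-\gamma)^2+O(\epsilon),&\epsilon\text{ irrational}.\end{cases}$$
For small $\epsilon_0$, the map $\mathcal I_*(\cdot)$ is therefore nowhere continuous.

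Suppose that $\check\theta$ exists. For each $n$, the characteristic function of its scaled error, at a fixed argument, is continuous in $\epsilon$. The limiting values at the coordinate vectors and their pairwise sums determine $\mathcal I_*(\epsilon)$ continuously. By Baire's theorem, a pointwise limit of continuous vector-valued functions on a closed interval has a point of continuity. This is a contradiction. ∎
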